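# Instrumental variables: An elementary route to non-asymptotic bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the finite-sample error bound of Xia, Wainwright and Newey for the linear instrumental variable estimator, and of its extension to linear functions of the estimate. The assumptions, constants and range of confidence levels are unchanged. The original argument rests on a sharp form of Talagrand's inequality for empirical processes. We replace it with a two-step recursion for the moments of the Euclidean norm of an independent sum, derived from the fundamental theorem of calculus and convexity. Our proof also closes a gap: the empirical process inequality quoted in the original argument is false for general function classes, although the bounds deduced from it are true.

## 1 Introduction

Instrumental variable (IV) methods estimate a linear model whose covariates are correlated with the noise, and their large-sample theory is classical [Han82]. Xia, Wainwright and Newey [XWN24] gave an explicit bound on the Euclidean error that applies at every sample size. One line of algebra reduces their theorem to a tail bound for the norm of a sum of bounded independent vectors. All of the difficulty lies in that tail bound, for which they appeal to the theorem of Klein and Rio [KR05].

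This theorem belongs to a line of work on suprema of empirical processes, begun by Talagrand [Tal96] and continued with the entropy method [Led96, Mas00, Bou03]. Its proof combines tensorization of entropy, auxiliary functions built from the conditional law of the maximizer, and a differential inequality. Moreover, these results do not give the required bound. Massart [Mas00] has the required variance term but larger constants. Bousquet [Bou03] and Klein and Rio [KR05] have the required leading constant, but their variance term contains the expected supremum.

Other work exploits the geometry of the norm. The inequalities of Pinelis [Pin94] measure deviations by the trace of the covariance. Houdré, Marchal and Reynaud-Bouret [HMR08] treat norms of infinitely divisible vectors, and Janz [Jan26] bounds Hilbert-valued martingales in terms of both the trace and the operator norm. We know of no earlier proof of the IV bound other than the argument in [XWN24].

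### 1.1 Our contributions

We prove Theorems 1 and 2 of [XWN24] as stated there, without empirical processes or entropy. The main step bounds the $(p+2)$-th moment of the norm in terms of moments of order $p$. Summing over $p$ and integrating then controls the moment generating function. Apart from elementary inequalities such as those of Jensen and Hölder, we use only the Efron–Stein and Cantelli inequalities, each once.

Several ingredients are borrowed. The leave-one-out identity is a vector form of the zero-bias identity in Stein's method [GR97]. Chatterjee [Cha07] and Goldstein and Işlak [GI14] used identities of this kind to bound moment generating functions. The use of convex second derivatives goes back to Whittle [Whi60] and Utev [Ute85]; see also [Pin15, Theorem A]. Our contribution is to combine these into a recursion that gives the required centering and constants.

### 1.2 Notation

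We write $\|v\|$ for the Euclidean norm, $\|\mathbf A\|_{\rm op}$ for the largest singular value, and $\|Y\|_{L^p}=(\mathbb E|Y|^p)^{1/p}$. The identity matrix is $\mathbf I$, and $a_+=\max\{a,0\}$.

### 1.3 Paper organization

Section 2 describes the model. Section 3 states the two theorems and the two lemmas behind them, and Section 4 discusses the scope of the method. Appendix A contains the complete proof, and Appendix B states the two textbook inequalities it uses. Appendix C gives a counterexample to the inequality quoted in [XWN24]; it plays no role in the proof.

## 2 Background

### 2.1 Standard instrumental variables

We observe responses $y_i\in\mathbb R$, covariates $X_i\in\mathbb R^d$ and instruments $Z_i\in\mathbb R^d$ satisfying
$$
y_i=\langle X_i,\beta^*\rangle+\varepsilon_i,\qquad \mathbb E[Z_i\varepsilon_i]=0,\qquad i=1,\dots,n. \tag{1}
$$
Define
$$
\widehat{\mathbf\Gamma}_n=\frac1n\sum_{i=1}^n Z_iX_i^\top,\qquad 
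\mathbf\Gamma_n=\mathbb E\widehat{\mathbf\Gamma}_n,\qquad 
\widetilde{\mathbf\Sigma}_n=\frac1n\sum_{i=1}^n\varepsilon_i^2Z_iZ_i^\top,
$$
and assume throughout that $\mathbf\Gamma_n$ is invertible. The IV estimate and the normalized noise vector are
$$
\widehat\beta=\widehat{\mathbf\Gamma}_n^{-1}\Big(\frac1n\sum_{i=1}^n y_iZ_i\Big),\qquad 
G_n=\frac1{\sqrt n}\sum_{i=1}^n\mathbf\Gamma_n^{-1}Z_i\varepsilon_i .
$$
When $\widehat{\mathbf\Gamma}_n$ is singular, the estimate is undefined and the bounds below are read as vacuous.

### 2.2 Instrumental variables and exogenous covariates

Suppose that the model has an additional term $\langle W_i,\alpha^*\rangle$ with $\mathbb E[W_i\varepsilon_i]=0$. It is then again of the form (1), with parameter $\theta^*=(\beta^*,\alpha^*)\in\mathbb R^D$, covariates $X_i'=(X_i,W_i)$ and instruments $Z_i'=(Z_i,W_i)$. In this lifted model we write $\widehat\theta$ for the IV estimate, and we form $\widehat{\mathbf\Gamma}_n$, $\mathbf\Gamma_n$, $\widetilde{\mathbf\Sigma}_n$ and $G_n$ from the pairs $(X_i',Z_i')$. The target $\beta^*$ is a linear function of $\theta^*$.

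## 3 Main results

### 3.1 Non-asymptotic bounds for standard IV

Let $\gamma_n=\|\widehat{\mathbf\Gamma}_n^{-1}\mathbf\Gamma_n-\mathbf I\|_{\rm op}$.

**Theorem 1** ([XWN24, Theorem 1]). *In the model (1), suppose that the vectors $Z_i\varepsilon_i$ are independent and that $\|\mathbf\Gamma_n^{-1}Z_i\varepsilon_i\|\le b$ almost surely. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\|\widehat\beta-\beta^*\|\le\frac{1+\gamma_n}{\sqrt n}\left\{\mathbb E\|G_n\|+\sqrt{2\log(\tfrac1\delta)\,\mathbb E\big\|\mathbf\Gamma_n^{-1}\widetilde{\mathbf\Sigma}_n\mathbf\Gamma_n^{-\top}\big\|_{\rm op}}+\frac{3b\log(\frac1\delta)}{\sqrt n}\right\}.
$$

See Appendix A.1 for the proof.

### 3.2 Bounds for linear functions and exogenous covariates

For a fixed matrix $\mathbf A$ with $D$ rows, set
$$
\Psi_n(\mathbf A;\delta)=\mathbb E\|\mathbf A^\top G_n\|+\sqrt{2\log(\tfrac2\delta)\,\mathbb E\big\|\mathbf A^\top\mathbf\Gamma_n^{-1}\widetilde{\mathbf\Sigma}_n\mathbf\Gamma_n^{-\top}\mathbf A\big\|_{\rm op}}+\frac{3b\log(\frac2\delta)}{\sqrt n}.
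$$

**Theorem 2** ([XWN24, Theorem 2]). *Fix $\mathbf U\in\mathbb R^{D\times k}$. In the lifted model, suppose that the vectors $Z_i'\varepsilon_i$ are independent, and that $\mathbf\Gamma_n^{-1}Z_i'\varepsilon_i$ and $\mathbf U^\top\mathbf\Gamma_n^{-1}Z_i'\varepsilon_i$ have norm at most $b$ almost surely. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\|\mathbf U^\top(\widehat\theta-\theta^*)\|\le\frac{\Psi_n(\mathbf U;\delta)}{\sqrt n}+\frac{\|\mathbf U^\top(\widehat{\mathbf\Gamma}_n^{-1}\mathbf\Gamma_n-\mathbf I)\|_{\rm op}}{\sqrt n}\,\Psi_n(\mathbf I;\delta).
$$

This is also proved in Appendix A.1.

### 3.3 Concentration from a moment recursion

Both theorems follow from one tail bound. Given bounded, independent, zero-mean vectors $V_1,\dots,V_n\in\mathbb R^k$, write
$$
S=\sum_{i=1}^n V_i,\qquad R=\|S\|,\qquad m=\mathbb ER,\qquad \tau^2=\mathbb ER^2,\qquad \nu^2=\mathbb E\Big\|\sum_{i=1}^n V_iV_i^\top\Big\|_{\rm op}.
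$$

**Lemma 1.** *If $\|V_i\|\le b$ almost surely for each $i$, then for every $x>0$,*
$$
\mathbb P\big[R>m+\nu\sqrt{2x}+3bx\big]\le e^{-x}.
$$

This is the statement of [XWN24, Lemma 1]. In Appendix A.2 we deduce it from the following moment bounds.

**Lemma 2.** *Suppose that $\|V_i\|\le1$ almost surely for each $i$, and let $\omega=\nu+1$.*

*(a) We have $\operatorname{var}(R)\le\min\{\omega^2,\,2\nu^2\}$.*

*(b) For every integer $p\ge0$,*
$$
\mathbb ER^{p+2}\le\tau^2\,\mathbb ER^p+p\,\omega^2\,\mathbb E\big(R+\tfrac32\big)^p. \tag{2}
$$

See Appendix A.3 for the proof.

**Some remarks.** The norm of a standard Gaussian vector in $\mathbb R^k$ satisfies $\mathbb ER^{p+2}=(k+p)\,\mathbb ER^p$, and inequality (2) is an analogue for bounded summands. The total variance $\tau^2$ has coefficient exactly one, so it affects only the centering. The fluctuations are governed by $\omega$.

Next we compare with the original argument. Let $M=\sup_f\sum_if(\zeta_i)$, where the $\zeta_i$ are independent and $f$ ranges over a countable class with $\mathbb Ef(\zeta_i)=0$ and $|f|\le 1$. Klein and Rio [KR05, Theorem 1.1(c)] prove that, for $t>0$,
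$$
\mathbb P[M\ge\mathbb EM+t]\le\exp\Big(-\frac{t^2}{2v+3t}\Big),\qquad\text{where } v=\sup_f\sum_i\mathbb Ef^2(\zeta_i)+2\,\mathbb EM. \tag{3}
$$
Appendix C.1 of [XWN24] quotes this result with $\mathbb E\sup_f\sum_if^2(\zeta_i)$ in place of $v$. That version is false, as our Appendix C shows. The correct version is too weak to give Lemma 1: if the $V_i$ are $n$ orthonormal vectors with independent random signs, then $\nu^2=1$ while $v=1+2\sqrt n$.

## 4 Discussion

The estimation bounds of [XWN24] hold with their stated constants, and they follow from a direct moment calculation. The calculation is specific to the Euclidean norm, since it starts from the identity $\|S\|^2=\sum_i\langle V_i,S\rangle$. We have not revisited the confidence intervals of [XWN24], which rest on a separate Berry–Esseen argument.

For $p\ge2$, our proof of (2) remains valid with $\nu^2$ replaced by the smaller quantity $\|\sum_i\mathbb E[V_iV_i^\top]\|_{\rm op}$. We do not know whether this replacement can be made in Lemma 1 with the same constants for all $x>0$.

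## A Proof of Theorems 1 and 2

### A.1 Main argument

This reduction is the one in [XWN24]. The model (1) gives $\sqrt n(\widehat\beta-\beta^*)=\widehat{\mathbf\Gamma}_n^{-1}\mathbf\Gamma_nG_n$, and this vector has norm at most $(1+\gamma_n)\|G_n\|$. Theorem 1 follows from Lemma 1 with $x=\log(1/\delta)$, applied to the vectors $V_i=n^{-1/2}\mathbf\Gamma_n^{-1}Z_i\varepsilon_i$, which have norm at most $b/\sqrt n$.

In the lifted model, the same identity gives
$$
\sqrt n\,\|\mathbf U^\top(\widehat\theta-\theta^*)\|\le\|\mathbf U^\top G_n\|+\|\mathbf U^\top(\widehat{\mathbf\Gamma}_n^{-1}\mathbf\Gamma_n-\mathbf I)\|_{\rm op}\,\|G_n\|.
$$
For each $\mathbf A\in\{\mathbf U,\mathbf I\}$, apply Lemma 1 with $V_i=n^{-1/2}\mathbf A^\top\mathbf\Gamma_n^{-1}Z_i'\varepsilon_i$ and $x=\log(2/\delta)$. It shows that $\|\mathbf A^\top G_n\|\le\Psi_n(\mathbf A;\delta)$ with probability at least $1-\delta/2$. A union bound proves Theorem 2. ∎

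### A.2 Proof of Lemma 1

The case $b=0$ is trivial, so by rescaling we may take $b=1$. Put $t=\nu\sqrt{2x}+3x$.

**The case $x\le1$.** Here $e^x-1\le x+x^2=(x-x^2)+2x^2$, so the two bounds in Lemma 2(a) give
$$
(e^x-1)\operatorname{var}(R)\le 2\nu^2(x-x^2)+2x^2(\nu+1)^2=2\nu^2x+4\nu x^2+2x^2 .
$$
The right side is at most $2\nu^2x+6\sqrt2\,\nu x^{3/2}+9x^2=t^2$. Cantelli's inequality now gives $\mathbb P[R\ge m+t]\le e^{-x}$.

**The case $x\ge1$.** For $\lambda\ge0$, let $F(\lambda)=\mathbb Ee^{\lambda R}$ and $w(\lambda)=\omega^2\lambda e^{3\lambda/2}$. Multiply (2) by $\lambda^p/p!$ and sum over $p\ge0$. All series converge because $R$ is bounded, and we obtain
$$
F''\le\tau^2F+w\,\big(F'+\tfrac32F\big).
$$
We have $\tau^2\le m^2+\omega^2$ by Lemma 2(a), and $\omega^2+\frac32w\le w'$ by differentiation. Also $mF\le F'$, since $(R-m)(e^{\lambda R}-e^{\lambda m})\ge0$. Therefore
$$
F''\le m^2F+(wF)'\le(mF+wF)'.
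$$
Both $F'$ and $mF+wF$ equal $m$ at zero, so $F'\le(m+w)F$. Dividing by $F$ and integrating again,
$$
\log\mathbb Ee^{\lambda(R-m)}\le\frac{\omega^2\lambda^2}{2}\,e^{3\lambda/2}\le\frac{\omega^2\lambda^2}{2-3\lambda}\qquad\text{for }0\le\lambda<\tfrac23 .
$$
At $\lambda=(\frac32+\omega/\sqrt{2x})^{-1}$, the right side equals $\lambda\omega\sqrt{x/2}$, and Markov's inequality yields
$$
\mathbb P\big[R\ge m+\omega\sqrt{2x}+\tfrac32x\big]\le e^{-x}.
$$
Since $x\ge1$, we have $\omega\sqrt{2x}+\frac32x\le\nu\sqrt{2x}+(\sqrt2+\frac32)x\le t$. ∎

### A.3 Proof of Lemma 2

We may assume $\tau>0$. Let $(V_i')_{i=1}^n$ be an independent copy of $(V_i)_{i=1}^n$, and let $\xi$ be uniform on $[0,1]$ and independent of both. Put $S_i=S-V_i$. Let $u=S/R$, with $u=0$ when $S=0$, and let $a_i=\langle V_i,u\rangle$. For every fixed $s\in\mathbb R^k$,
$$
\sum_i\mathbb E\langle V_i,s\rangle^2\le\nu^2\|s\|^2,\qquad\sum_i\mathbb Ea_i^2\le\nu^2,\qquad\sum_i\mathbb E\|V_i\|^4\le\sum_i\mathbb E\|V_i\|^2=\tau^2. \tag{4}
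$$
The first two bounds follow from the definition of $\nu$. The third uses $\|V_i\|\le1$ and the fact that the $V_i$ are independent with mean zero.

**A leave-one-out identity.** For $p=0$, claim (2) is an equality. Fix $p\ge1$ and define
$$
H(v,s)=\|v\|^2\|s\|^p+p\,\langle v,s\rangle^2\|s\|^{p-2},\qquad H(v,0)=0 .
$$
The function $t\mapsto\langle v,s+tv\rangle\|s+tv\|^p$ has derivative $H(v,s+tv)$. Now $R^{p+2}=\sum_i\langle V_i,S\rangle\|S\|^p$, whereas $\langle V_i,S_i\rangle\|S_i\|^p$ has mean zero. Integrating along the segment from $S_i$ to $S$ gives
$$
\mathbb ER^{p+2}=\sum_i\mathbb EH(V_i,S_i+\xi V_i). \tag{5}
$$

The function $H(v,\cdot)$ is convex, because for a standard Gaussian vector $g\in\mathbb R^k$,
$$
H(v,s)=\frac{\mathbb E\big[\langle g,v\rangle^2\,|\langle g,s\rangle|^p\big]}{\mathbb E|g_1|^p}.
$$
To check this formula, rotate $s$ onto the first axis and use $\mathbb E|g_1|^{p+2}=(p+1)\,\mathbb E|g_1|^p$. Since $V_i$ has mean zero and is independent of $(V_i',S_i)$, Jensen's inequality lets us restore the missing summand: for each $t\in[0,1]$,
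$$
\mathbb EH(V_i,S_i+tV_i)=\mathbb EH(V_i',S_i+tV_i')\le\mathbb EH(V_i',S+tV_i'). \tag{6}
$$

**Proof of (2) for $p\ge2$.** Fix a vector $s$, a vector $v$ with $\|v\|\le1$, and $t\in[0,1]$. Write $z=\langle v,s+tv\rangle$. Convexity of $\|\cdot\|^p$ gives $\|s+tv\|^p\le\|s\|^p+ptz\|s+tv\|^{p-2}$. Substituting this into $H$ and then completing the square,
$$
\begin{aligned}
H(v,s+tv)&\le\|v\|^2\|s\|^p+p\,\|s+tv\|^{p-2}\big(z^2+t\|v\|^2z\big)\\
&\le\|v\|^2\|s\|^p+p\,(\|s\|+1)^{p-2}\big(\langle v,s\rangle+\tfrac32t\|v\|^2\big)^2 .
\end{aligned}
$$
Since $\mathbb E(\frac32\xi)^2=\frac34\le1$, Minkowski's inequality and (4) give
$$
\sum_i\mathbb E\big(\langle V_i',s\rangle+\tfrac32\xi\|V_i'\|^2\big)^2\le(\nu\|s\|+\tau)^2 .
$$
Combine (5) with (6), and apply the last two displays conditionally on $S=s$. This gives
$$
\mathbb ER^{p+2}\le\tau^2\,\mathbb ER^p+p\,\mathbb E\big[(R+1)^{p-2}(\nu R+\tau)^2\big].
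$$
Because $\tau=\|R\|_{L^2}\le\|R\|_{L^p}$, we have $\|\nu R+\tau\|_{L^p}\le\omega\|R+1\|_{L^p}$. By Hölder's inequality, the last expectation is at most $\omega^2\,\mathbb E(R+1)^p$, which proves (2).

**Proof of (2) for $p=1$, and of $\operatorname{var}(R)\le\omega^2$.** The function $h(t)=H(V_i,S_i+tV_i)$ is convex. If $S\ne0$, differentiation gives $h'(1)=a_i(3\|V_i\|^2-a_i^2)$. This is at most $3\|V_i\|^2|a_i|$ because $|a_i|\le\|V_i\|$. Hence
$$
h(t)\le h(0)+3t\,\|V_i\|^2|a_i|\qquad\text{for }t\in[0,1].
$$
The same bound holds if $S=0$, since then $h(t)=(1-t)h(0)$. Insert it in (5), and use (6) with $t=0$. By (4) and the Cauchy–Schwarz inequality,
$$
\mathbb ER^3\le\sum_i\mathbb EH(V_i',S)+\tfrac32\sum_i\mathbb E\big[\|V_i\|^2|a_i|\big]\le(\tau^2+\nu^2)\,m+\tfrac32\nu\tau. \tag{7}
$$
Cauchy–Schwarz also gives $\tau^4\le m\,\mathbb ER^3$ and $m\le\tau$, so that
$$
\tau^2\operatorname{var}(R)=\tau^4-\tau^2m^2\le\nu^2m^2+\tfrac32\nu\tau m\le\tau^2\big(\nu^2+\tfrac32\nu\big)\le\tau^2\omega^2 .
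$$
Thus $\operatorname{var}(R)\le\omega^2$, and in particular $\tau\le m+\omega$. Using this in the last term of (7),
$$
\mathbb ER^3\le\tau^2m+\big(\nu^2+\tfrac32\nu\big)m+\tfrac32\nu\omega\le\tau^2m+\omega^2\big(m+\tfrac32\big),
$$
which is (2) for $p=1$.

**Proof of $\operatorname{var}(R)\le2\nu^2$.** This step is standard (cf. [BLM13, Section 11.1]). We have $\|S_i+V_i'\|\ge\langle S_i+V_i',u\rangle=R-a_i+\langle V_i',u\rangle$. The vector $V_i'$ has mean zero and is independent of $(a_i,u)$, so the Efron–Stein inequality and (4) give
$$
\operatorname{var}(R)\le\sum_i\mathbb E\big(a_i-\langle V_i',u\rangle\big)^2=\sum_i\mathbb Ea_i^2+\sum_i\mathbb E\langle V_i',u\rangle^2\le2\nu^2 .\qquad∎
$$

## B Some auxiliary results

Both inequalities below can be found in [BLM13, Chapters 2 and 3].

**Cantelli's inequality.** If $Y$ has finite variance and $t>0$, then
$$
\mathbb P[Y\ge\mathbb EY+t]\le\frac{\operatorname{var}(Y)}{\operatorname{var}(Y)+t^2}.
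$$

**Efron–Stein inequality.** Let $Y$ be a square-integrable function of independent variables $V_1,\dots,V_n$. Let $Y^{(i)}$ be its value when $V_i$ is replaced by an independent copy. Then
$$
\operatorname{var}(Y)\le\sum_{i=1}^n\mathbb E\big[(Y-Y^{(i)})_+^2\big].
$$

## C Construction of a counterexample

We show that (3) fails when $v$ is replaced by $\mathbb E\sup_f\sum_if^2(\zeta_i)$. An example of a similar type appears in [Tal95, Section 13].

Let $n\ge144$ be a multiple of $3$, let $\eta_1,\dots,\eta_n$ be independent uniform signs, and set $\zeta_i=(i,\eta_i)$. For each $A\subset\{1,\dots,n\}$ of size $2n/3$, define $f_A(i,\eta)=\eta\,\mathbf 1\{i\in A\}$. These functions are centered and bounded by one, and $\sum_if_A^2(\zeta_i)=2n/3$ for every $A$.

An optimal set $A$ contains as many positive signs as possible. With $B=\sum_i\eta_i$, this gives
$$
M=\max_A\sum_{i\in A}\eta_i=\frac n3+\min\Big\{B,\frac n3\Big\},\qquad\text{and hence}\qquad\mathbb EM\le\frac n3 .
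$$
Since $4\sqrt n\le n/3$, we have $\mathbb P[M\ge\mathbb EM+4\sqrt n]\ge\mathbb P[B\ge4\sqrt n]$. By the central limit theorem, the right side converges to $\mathbb P[\mathcal N(0,1)\ge4]>3\cdot10^{-5}$. The modified inequality would bound the left side by
$$
\exp\Big(-\frac{16n}{4n/3+12\sqrt n}\Big),
$$
which converges to $e^{-12}<10^{-5}$. It therefore fails for all sufficiently large such $n$.
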